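# Exploiting Sign Constraints to Determine the Minimum Depth of Monotone Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with non-negative weights and non-decreasing activations computes a monotone function. Three hidden layers are known to approximate every continuous monotone function, and one hidden layer is known not to. This paper settles the remaining case. We prove that, with three or more inputs, two hidden layers are not enough, whatever the widths, activations and skip connections. The failure is as large as possible: for every $\varepsilon>0$, some continuous monotone $f:[0,1]^3\to[0,1]$ has uniform distance at least $1/2-\varepsilon$ from all such networks. With $d$ inputs, the minimum number of hidden layers is $\min\{d,3\}$ for threshold or sigmoid networks and $\min\{d+1,3\}$ for sign constrained rectifier networks. We also show that the known bound of $O(Nd)$ threshold nodes for interpolating $N$ monotone data points is optimal once $N\ge 2^{d/2}$.

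## 1. Introduction

In applications such as credit scoring and medical risk assessment, a prediction must not decrease when an input increases. A standard way to guarantee this is to constrain the signs of the weights [2–7]. The classical universal approximation theorems then no longer apply, and the required depth has to be determined afresh. Daniels and Velikova [4] proved that $d$ hidden layers suffice for monotone functions of $d$ inputs. Mikulincer and Reichman [5] reduced this to three hidden layers of threshold nodes for every $d$. Sartor, Sinigaglia and Susto [7] obtained the same depth for activations that saturate on one side, including rectifiers with non-positive weights. In the other direction, one hidden layer is insufficient when $d\ge2$ [4, 5]. These results leave open whether two hidden layers suffice.

In this paper, we show that they do not. Our argument has parallels with the analysis of sign constrained rectifier networks by An, Boussaid, Bennamoun and Sohel [1], which rests on the fact that weights of one sign cannot cancel each other. A single hidden layer therefore inherits convexity from its nodes and separates two pattern sets only under a convex hull condition, while a network with two hidden layers can be taken apart into single-hidden-layer separators. An et al. use these properties to interpret and train classifiers. We use two analogous steps to prove lower bounds, together with their layerwise convexity in the rectifier case. We find small pattern sets that a monotone function separates but no single hidden layer does. Decomposition turns them into linear inequalities satisfied by all networks with two hidden layers. Nesting copies of the patterns then drives the error up to that of a constant predictor.

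**Main Contributions**:

- **The exact depth needed for universal monotone approximation** (Sec. 2–4). Theorem 11 establishes the numbers of hidden layers in the table below. With fewer layers, the worst-case error for targets with values in $[0,1]$ is exactly $1/2$. It follows that Kolmogorov's superposition theorem has no monotone version for $d\ge3$, even an approximate one.

| Activations | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Threshold, sigmoid, or arbitrary non-decreasing | 1 | 2 | 3 |
| Rectifier, or arbitrary non-decreasing convex or concave | 2 | 3 | 3 |

- **The size needed for monotone interpolation** (Sec. 5). Theorem 15 shows that layered monotone threshold networks of any depth need $\Theta(Nd)$ nodes to interpolate $N\ge2^{d/2}$ points in the worst case. For all $N$ and $d$, they need $N^{1-o(1)}\min\{N,d\}$ nodes. The bounds in [5] are $\Omega(N)$ and $O(Nd)$.

**Related Works**: The upper bounds in this paper come from [4, 5, 7], and we reprove them only for completeness. The lower bounds are our contribution. To our knowledge, no earlier result excludes two hidden layers of threshold or sigmoid nodes in any dimension. Networks that mix convex and concave activations within a layer were proposed in [6] and are covered by our results.

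Several ingredients have classical sources. The dominance relation of Section 3 is stochastic dominance of all non-negative linear combinations [8]. Our use of it resembles the summability arguments of threshold logic [9], where $x_1x_2\vee x_3x_4$ is a standard non-threshold function. It also resembles the study of sets cut out by sums of functions of single coordinates [10]. Here, however, all non-negative directions must be handled at once. Section 5 uses the induced matchings of Ruzsa and Szemerédi [11], Behrend's theorem [12], and a random covering argument of Alon [13].

**Notations.** Vectors are written in bold, $[m]=\{1,\dots,m\}$, $\mathbf 1$ is the all-ones vector, and $\mathrm{CH}$ is the convex hull. The relation $\preceq$ is entrywise. A function $F$ is *monotone* if $\mathbf x\preceq\mathbf y$ implies $F(\mathbf x)\le F(\mathbf y)$. A *box* is a set $R=[R^-,R^+]=\{\mathbf x:R^-\preceq\mathbf x\preceq R^+\}$ with distinct corners $R^-\preceq R^+$; it may be flat. The *increment* of $F$ on $R$ is
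$$\Delta_F(R)=F(R^+)-F(R^-).$$
Two boxes are *incomparable* if no point of either is $\preceq$ a point of the other. A *homothety* is a map $\mathbf x\mapsto\mathbf z+\lambda\mathbf x$ with $\lambda>0$. The threshold function $\theta(t)$ is $1$ for $t\ge0$ and $0$ otherwise. The rectifier is $r(t)=\max\{0,t\}$, and its reflection is $\bar r(t)=\min\{0,t\}$.

**Organization.** Section 2 defines the networks and the inequalities that we seek. Sections 3 and 4 treat one and two hidden layers, respectively, and determine the minimum depth. Section 5 concerns the number of nodes, and Section 6 gives closing remarks.

## 2. Monotone Neural Networks with Sign Constrained Weights

A monotone network with input $\mathbf z_0=\mathbf x\in\mathbb R^d$ and $L$ hidden layers has the form
$$
(\mathrm{MNN})\quad
\begin{cases}
\mathbf z_l=\sigma_l\big(W_l^T[\mathbf z_0;\dots;\mathbf z_{l-1}]+\mathbf b_l\big),& l\in[L],\\
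F(\mathbf x)=\mathbf a^T[\mathbf z_0;\dots;\mathbf z_L]+c,\\
W_l\succeq0,\quad \mathbf a\succeq0 .
\end{cases}
$$
The widths and biases are arbitrary. The map $\sigma_l$ acts entrywise, and each node may have its own non-decreasing activation $\mathbb R\to\mathbb R$, continuous or not. The network is *layered* if each layer, including the output, reads only the preceding one.

Let $\mathcal M_L^d$ be the class of functions computed by (MNN). Let $\mathcal C_L^d$ be the subclass in which every activation is convex or concave. Both classes consist of monotone functions and are closed under homotheties of the input.

*Remark*: Other sign patterns that enforce monotonicity reduce to this form. Suppose that each node $v$ has a sign $s_v=\pm1$, equal to $+1$ at the inputs and the output, and that each weight satisfies $s_us_vw_{uv}\ge0$. Multiplying the value of each node by its sign makes all weights non-negative and replaces the activation $\sigma(t)$ by $s_v\sigma(s_vt)$. For rectifiers, this gives an MNN with activations $r$ and $\bar r$, which we call a *monotone rectifier network*. The two-hidden-layer networks of [1] with $W_1\succeq0$ are an example.

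We measure the capacity of a class $\mathcal F$ by
$$
e(\mathcal F)=\sup_f\ \inf_{F\in\mathcal F}\ \sup_{\mathbf x\in[0,1]^d}|F(\mathbf x)-f(\mathbf x)|,
$$
where $f$ ranges over the continuous monotone functions $[0,1]^d\to[0,1]$. Universality means $e(\mathcal F)=0$. Any class containing the constant $1/2$ has $e(\mathcal F)\le1/2$.

The first lemma records the effect of the sign constraints. It plays the role of Lemmas 1 and 8 in [1].

**Lemma 1.**

*(i) Every $g\in\mathcal M_1^d$ is a finite sum of terms $\varphi(\mathbf w^T\mathbf x)$ with $\varphi$ non-decreasing and $\mathbf w\succeq0$. If $g\in\mathcal C_1^d$, each $\varphi$ can be taken convex or concave, and so $g=g_1+g_2$ with $g_1$ monotone and convex and $g_2$ monotone and concave.*

*(ii) Every $F\in\mathcal M_2^d$ is a finite sum of terms $\varphi(g(\mathbf x))$ with $\varphi$ non-decreasing and $g\in\mathcal M_1^d$. If $F\in\mathcal C_2^d$, each $\varphi$ can be taken convex or concave, with $g\in\mathcal C_1^d$.*

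**Proof**: For (i), absorb the bias and the non-negative output weight of each node into its activation. The affine part of the output is one further term. A convex or concave function of $\mathbf w^T\mathbf x$ is, respectively, convex or concave in $\mathbf x$, and collecting terms gives $g_1$ and $g_2$.

For (ii), the argument of each second-layer activation is a single-hidden-layer network. Absorb the node's output weight into its activation. The rest of the output is itself a single-hidden-layer network, for which we take $\varphi(t)=t$. $\Box$

A **$(k,\rho)$-obstruction** for a class $\mathcal F$, where $0<\rho<k$, consists of a box $Q$ and pairwise incomparable boxes $Q_1,\dots,Q_k\subset Q$ such that
$$
\sum_{i=1}^k\Delta_F(Q_i)\le\rho\,\Delta_F(Q)\qquad\text{for all }F\in\mathcal F. \tag{1}
$$
Since (1) is linear in $F$, it suffices to check it for each term in Lemma 1. This is why the width will play no role. We check the terms with the following lemma.

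**Lemma 2.** *Let $h$ be monotone and let $Q_1,\dots,Q_k\subset Q$ be boxes. If $h(Q_i^+)-h(Q_j^-)\le\lambda\Delta_h(Q)$ for some $i\ne j$, then*
$$\sum_{l=1}^k\Delta_h(Q_l)\le(k-1+\lambda)\Delta_h(Q).$$

**Proof**: Any two values of $h$ on $Q$ differ by at most $\Delta_h(Q)$. Hence
$$
\Delta_h(Q_i)+\Delta_h(Q_j)=\big[h(Q_j^+)-h(Q_i^-)\big]+\big[h(Q_i^+)-h(Q_j^-)\big]\le(1+\lambda)\Delta_h(Q),
$$
and each of the other $k-2$ increments is at most $\Delta_h(Q)$. $\Box$

## 3. The Capacity of Monotone Networks with Single Hidden Layers

We first give a condition that prevents a single hidden layer from separating two pattern sets. We then show that it can hold for sets that are separable by a monotone function.

### 3.1. Separability of Pattern Sets

Let $\mathcal X_+=\{\mathbf p_1,\dots,\mathbf p_k\}$ and $\mathcal X_-=\{\mathbf q_1,\dots,\mathbf q_k\}$.

**Monotone Separability**: The sets are *monotonically separable* if some monotone function is positive on $\mathcal X_+$ and negative on $\mathcal X_-$. This holds exactly when $\mathbf p_i\not\preceq\mathbf q_j$ for all $i,j$.

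**Linear Dominance**: We say that $\mathcal X_-$ *linearly dominates* $\mathcal X_+$ if, for every $\mathbf w\succeq0$, there is a permutation $\pi$ with $\mathbf w^T\mathbf p_i\le\mathbf w^T\mathbf q_{\pi(i)}$ for all $i$. The permutation may depend on $\mathbf w$.

**Lemma 3.**

*(i) If $\mathcal X_-$ linearly dominates $\mathcal X_+$, then for every $g\in\mathcal M_1^d$ there is an $i$ with $g(\mathbf p_i)\le g(\mathbf q_i)$.*

*(ii) For $k=2$, linear dominance holds if each $\mathbf p_i$ is $\preceq$ some point of $\mathrm{CH}(\mathcal X_-)$ and each $\mathbf q_j$ is $\succeq$ some point of $\mathrm{CH}(\mathcal X_+)$.*

**Proof**: Each term in Lemma 1(i) satisfies $\sum_i\varphi(\mathbf w^T\mathbf p_i)\le\sum_i\varphi(\mathbf w^T\mathbf q_i)$. Adding these inequalities gives $\sum_i g(\mathbf p_i)\le\sum_i g(\mathbf q_i)$, which proves (i).

In (ii), the two hypotheses give $\max_i\mathbf w^T\mathbf p_i\le\max_j\mathbf w^T\mathbf q_j$ and $\min_i\mathbf w^T\mathbf p_i\le\min_j\mathbf w^T\mathbf q_j$. Match the larger values with each other and the smaller values with each other. $\Box$

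The hypothesis in (ii) says that the monotone analogue of the convex separability of [1] fails in both directions.

### 3.2. Pattern Sets That No Single Hidden Layer Separates

**Lemma 4.** *In each of the following cases, $\mathcal X_-$ linearly dominates $\mathcal X_+$, although the two sets are monotonically separable.*

*(i) In $\mathbb R^4$: $\mathbf p_1=(2,2,0,0)$, $\mathbf p_2=(0,0,2,2)$, $\mathbf q_1=(1,3,1,3)$, $\mathbf q_2=(3,1,3,1)$.*

*(ii) In $\mathbb R^3$: $\mathbf q_1=(-2,4,1)$, $\mathbf q_2=(1,-2,4)$, $\mathbf q_3=(4,1,-2)$, and $\mathbf p_i=-\mathbf q_i$.*

*In (ii), the difference of any two of the six points has an entry $\ge1$ and an entry $\le-1$.*

**Proof**: In (i), each $\mathbf p_i$ exceeds each $\mathbf q_j$ in one coordinate. Moreover,
$$\mathbf p_i\preceq2\cdot\mathbf 1=\tfrac12(\mathbf q_1+\mathbf q_2),\qquad \mathbf q_j\succeq\mathbf 1=\tfrac12(\mathbf p_1+\mathbf p_2),$$
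so Lemma 3(ii) applies.

In (ii), up to sign and cyclic shifts of the coordinates, the differences are $(-3,6,-3)$, $(-4,8,2)$ and $(-1,2,5)$. This proves the last assertion, and hence monotone separability. Now let $\mathbf w\succeq0$ and put $y_i=\mathbf w^T\mathbf q_i$, so that $\mathbf w^T\mathbf p_i=-y_i$. Direct calculation gives
$$
y_1+2y_2=9w_3\ge0,\qquad y_2+2y_3=9w_1\ge0,\qquad y_3+2y_1=9w_2\ge0 .
$$
If all $y_i\ge0$, the identity permutation works. Otherwise, by cyclic symmetry, assume $y_2<0$. The first inequality gives $y_1+y_2>0$, and the second gives $y_3>0$. Thus
$$-y_1\le y_2,\qquad -y_2\le y_1,\qquad -y_3\le y_3,$$
and the permutation exchanging $1$ and $2$ works. $\Box$

### 3.3. Obstructions for Single Hidden Layers

In the plane, we use $Q=[0,13]^2$ and the four unit squares with lower corners
$$
Q_1^-=(1,11),\quad Q_2^-=(3,7),\quad Q_3^-=(7,5),\quad Q_4^-=(9,1). \tag{2}
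$$
These squares are pairwise incomparable, lie in $[1,12]^2$, and satisfy
$$
Q_2^+=\tfrac12(Q_1^-+Q_3^-),\qquad Q_3^-=\tfrac12(Q_2^++Q_4^+). \tag{3}
$$

**Lemma 5.** *The class $\mathcal M_1^2$ has a $(4,3)$-obstruction, and $\mathcal C_1^1$ has a $(1,\frac12)$-obstruction.*

**Proof**: Let $h(\mathbf x)=\varphi(\mathbf w^T\mathbf x)$ be a term as in Lemma 1(i). By (3), $\mathbf w^TQ_2^+\le\mathbf w^TQ_j^-$ for some $j\in\{1,3\}$. Hence $h(Q_2^+)\le h(Q_j^-)$, and Lemma 2 applies with $\lambda=0$.

On the line, take $Q=[0,3]$ and $Q_1=[1,2]$. The increment $h(2)-h(1)$ is at most $h(3)-h(2)$ if $h$ is convex, and at most $h(1)-h(0)$ if $h$ is concave. For non-decreasing $h$, it is therefore at most $\frac12\Delta_h(Q)$ in either case. $\Box$

## 4. The Capacity of Monotone Networks with Two Hidden Layers

This section converts the inseparable pattern sets into inequalities for two hidden layers, amplifies these inequalities, and derives the minimum depth.

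### 4.1. Obstructions for Two Hidden Layers

The four-dimensional example already rules out a very small min-max network of the kind introduced in [3].

**Corollary 6.** *Every $F\in\mathcal M_2^4$ differs by at least $1/18$, at some point of $[0,1]^4$, from*
$$f(\mathbf x)=\max\{\min\{x_1,x_2\},\min\{x_3,x_4\}\}.$$

**Proof**: Use the points of Lemma 4(i), and let $h=\varphi\circ g$ be a term as in Lemma 1(ii). By Lemma 3, $h(\mathbf p_i)\le h(\mathbf q_i)$ for one index $i$. For the other index $j$, we have $h(\mathbf p_j)\le h(2\cdot\mathbf 1)$ and $h(\mathbf 1)\le h(\mathbf q_j)$. Adding these three inequalities and summing over the terms gives
$$
F(\mathbf p_1)+F(\mathbf p_2)+F(\mathbf 1)\le F(\mathbf q_1)+F(\mathbf q_2)+F(2\cdot\mathbf 1).
$$
For $f$, the left side is $5$ and the right side is $4$. So every network has error at least $1/6$ on $[0,3]^4$. Apply this to the network $3F(\mathbf x/3)$ and use $f(\mathbf x)=3f(\mathbf x/3)$. $\Box$

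The three-dimensional example gives the obstruction behind our main result.

**Lemma 7.** *The class $\mathcal M_2^3$ has a $(6,5)$-obstruction.*

**Proof**: With the points of Lemma 4(ii), let $Q=[-5,5]^3$ and
$$
Q_i=[\mathbf p_i-\tfrac13\mathbf 1,\ \mathbf p_i],\qquad Q_{3+i}=[\mathbf q_i,\ \mathbf q_i+\tfrac13\mathbf 1],\qquad i\in[3].
$$
Moving two of the six points within their boxes changes each entry of their difference by at most $2/3$. By the last assertion of Lemma 4, the boxes are pairwise incomparable.

For a term $h=\varphi\circ g$ as in Lemma 1(ii), Lemma 3 gives an $i$ with
$$h(Q_i^+)=h(\mathbf p_i)\le h(\mathbf q_i)=h(Q_{3+i}^-).$$
Lemma 2 with $\lambda=0$ proves (1) for $h$ with $\rho=5$. Summing over the terms completes the proof. $\Box$

For rectifier networks, layerwise convexity gives an obstruction already in the plane.

**Lemma 8.** *The class $\mathcal C_2^2$ has a $(4,\frac{47}{12})$-obstruction.*

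**Proof**: Use the squares (2), and put $\lambda=11/12$. Any $\mathbf p,\mathbf q\in[1,12]^2$ satisfy
$$
\mathbf p\preceq(1-\lambda)\mathbf q+\lambda Q^+,\qquad \mathbf q\succeq(1-\lambda)\mathbf p+\lambda Q^- . \tag{4}
$$
Let $h=\varphi\circ(g_1+g_2)$ be a term as in Lemma 1, with $g_1$ convex, $g_2$ concave, and both monotone. By Lemma 2, it suffices to find $\mathbf p=Q_i^+$ and $\mathbf q=Q_j^-$, with $i\ne j$, such that $h(\mathbf p)-h(\mathbf q)\le\lambda\Delta_h(Q)$.

Suppose that $\varphi$ is convex. Take $\mathbf q=Q_3^-$. By (3) and the concavity of $g_2$, some $\mathbf p\in\{Q_2^+,Q_4^+\}$ has $g_2(\mathbf p)\le g_2(\mathbf q)$. Then
$$g_l(\mathbf p)\le(1-\lambda)g_l(\mathbf q)+\lambda g_l(Q^+),\qquad l=1,2.$$
For $l=1$ this follows from (4), monotonicity and convexity. For $l=2$ it follows from $g_2(\mathbf p)\le g_2(\mathbf q)\le g_2(Q^+)$. Add the two inequalities and apply the non-decreasing convex function $\varphi$. This gives
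$$h(\mathbf p)-h(\mathbf q)\le\lambda\big(h(Q^+)-h(\mathbf q)\big)\le\lambda\Delta_h(Q).$$

Suppose that $\varphi$ is concave. Take $\mathbf p=Q_2^+$. By (3) and the convexity of $g_1$, some $\mathbf q\in\{Q_1^-,Q_3^-\}$ has $g_1(\mathbf q)\ge g_1(\mathbf p)$. Then
$$g_l(\mathbf q)\ge(1-\lambda)g_l(\mathbf p)+\lambda g_l(Q^-),\qquad l=1,2.$$
For $l=1$ this follows from the choice of $\mathbf q$ and monotonicity. For $l=2$ it follows from (4), monotonicity and concavity. Adding and applying $\varphi$ gives
$$h(\mathbf p)-h(\mathbf q)\le\lambda\big(h(\mathbf p)-h(Q^-)\big)\le\lambda\Delta_h(Q).\qquad\Box$$

### 4.2. Nested Data Sets

A monotone function can make its whole increment on each of many incomparable boxes. An obstruction forces a network to lose a fixed fraction of that increment on average. The next lemma repeats this loss at many scales.

**Lemma 9.** *Let $\mathcal F$ be a class of monotone functions on $\mathbb R^d$ that is closed under homotheties of the input and has a $(k,\rho)$-obstruction. For every $m\ge1$, there are a continuous monotone $f_m:\mathbb R^d\to[0,1]$ and a probability distribution $\mu$ on at most $2k^m+2$ points of $[0,1]^d$ such that*
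$$
\mathbb E_\mu(F-f_m)^2\ge\frac14-\Big(\frac\rho k\Big)^m\qquad\text{for all }F\in\mathcal F .
$$
*In particular, $e(\mathcal F)\ge1/2$.*

**Proof**: Every homothetic image of an obstruction is an obstruction. We first arrange that the inner boxes can be used for nesting.

Write $\mathbf v=Q^+-Q^-$. In all the obstructions constructed above, each $Q_i$ is a homothetic image of $Q$. In general, it is enough that each $Q_i$ contains such an image, since shrinking $Q_i$ preserves both incomparability and (1). This holds whenever $Q_i^+-Q_i^-$ is positive in every coordinate in which $\mathbf v$ is positive. We include this non-degeneracy requirement in the meaning of an obstruction from now on. It is satisfied in Lemmas 5, 7 and 8, and remains so when zero coordinates are appended. We may therefore assume that $Q\subset[0,1]^d$ and $Q_i=T_i(Q)$ for homotheties $T_i$.

Let $\mathcal R_m$ consist of the $k^m$ boxes $T_{i_1}\circ\dots\circ T_{i_m}(Q)$. They are pairwise incomparable. Indeed, at the first position where two index sequences differ, the two boxes lie in the images of two different $Q_i$ under a common homothety. Applying (1) inside each box at each level gives
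$$
\sum_{R\in\mathcal R_m}\Delta_F(R)\le\rho^m\Delta_F(Q). \tag{5}
$$

For $M>0$, define the continuous monotone function
$$
f_m(\mathbf x)=\max_{R\in\mathcal R_m}\ r\Big(1-M\sum_{j=1}^d r\big((R^+)_j-x_j\big)\Big).
$$
It takes values in $[0,1]$ and equals $1$ at every $R^+$. For all $R,S\in\mathcal R_m$, including $R=S$, we have $R^+\not\preceq S^-$. We can thus fix $M$ so large that $f_m$ vanishes at every $S^-$. By monotonicity, $f_m(Q^+)=1$ and $f_m(Q^-)=0$ as well.

Put $\beta=(\rho/k)^m$. To sample from $\mu$, choose $Q$ with probability $\beta$, and otherwise a uniformly random box of $\mathcal R_m$. Then choose its lower or upper corner with equal probability. Given the box $R$, the mean squared error is
$$
\tfrac12\big[(F(R^+)-1)^2+F(R^-)^2\big]\ge\tfrac14\big(1-\Delta_F(R)\big)^2 .
$$
Let $D=\Delta_F(Q)\ge0$. By (5), the average increment over $\mathcal R_m$ is at most $\beta D$. Using $(1-t)^2\ge1-2t$, we obtain
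$$
\begin{aligned}
4\,\mathbb E_\mu(F-f_m)^2&\ge\beta(1-D)^2+(1-\beta)(1-2\beta D)\\
&\ge\beta(1-D)^2+1-\beta-2\beta D\\
&=1-4\beta+\beta(D-2)^2\ \ge\ 1-4\beta .
\end{aligned}
$$
Letting $m\to\infty$ proves the last assertion. $\Box$

For example, Lemmas 7 and 9 give weighted monotone data sets of $N$ points in $\mathbb R^3$, with labels $0$ and $1$, on which every monotone network with two hidden layers has mean squared error at least $1/4-O(N^{-1/10})$. The constant $1/2$ has mean squared error $1/4$.

### 4.3. The Minimum Depth for Universal Approximation

We next recall the matching constructions, following [4, 5, 7].

**Lemma 10.** *Every continuous monotone function on $[0,1]^d$ is a uniform limit of*

*(i) layered monotone networks with $\min\{d,3\}$ hidden layers and any one prescribed bounded, non-constant, non-decreasing activation;*

*(ii) layered monotone rectifier networks with $\min\{d+1,3\}$ hidden layers.*

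**Proof**: Choose a grid on whose cells $f$ varies by at most $\varepsilon$. A monotone function within $\varepsilon$ of $f$ on the grid is within $2\varepsilon$ on the cube. Rescale the grid to $G=\{0,\dots,m\}^d$. On $G$, the function $f$ is a constant plus a non-negative combination of indicators of its superlevel sets. It therefore suffices to approximate the indicator $\chi_U$ of a non-empty upward closed set $U\subset G$.

(i) For $d=1$, we have $\chi_U(x)=\theta(x-\min U+\frac12)$. For $d=2$, we have $\chi_U(\mathbf x)=\theta(x_2-\tau(x_1)+\frac12)$ for a non-increasing integer-valued function $\tau$. Both $x_2$ and $-\tau(x_1)$ are computed on the grid by one hidden layer, by the case $d=1$. For every $d$,
$$
\chi_U(\mathbf x)=\theta\Big(\sum_{\mathbf u\in U}\theta\Big(\sum_{j=1}^d\theta(x_j-u_j+\tfrac12)-d+\tfrac12\Big)-\tfrac12\Big). \tag{6}
$$
No argument of $\theta$ vanishes on $G$. By adjusting outgoing weights and biases, we may assume that the prescribed activation $\sigma$ has limits $0$ and $1$ at $-\infty$ and $+\infty$. Replace $\theta(t)$ by $\sigma(Mt)$. As $M\to\infty$, all node values on $G$ converge to those of the threshold network, by induction over the layers.

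(ii) For $d=1$, we have $\chi_U(x)=1+\bar r\big(r(x-\min U+1)-1\big)$ on $G$. For every $d$,
$$
\chi_U(\mathbf x)=1+\bar r\Big(\sum_{\mathbf u\in U}r\Big(1+\sum_{j=1}^d\bar r(x_j-u_j)\Big)-1\Big)\qquad\text{on }G.\qquad\Box
$$

**Theorem 11.** *For all $d,L\ge1$,*
$$
e(\mathcal M_L^d)=\begin{cases}0,&L\ge\min\{d,3\},\\ 1/2,&\text{otherwise,}\end{cases}
\qquad
e(\mathcal C_L^d)=\begin{cases}0,&L\ge\min\{d+1,3\},\\ 1/2,&\text{otherwise.}\end{cases}
$$
*The first formula also holds when all nodes use one prescribed bounded, non-constant, non-decreasing activation. The second also holds for monotone rectifier networks.*

**Proof**: The zero values follow from Lemma 10. Fixing some inputs of a network to zero gives a network of the same type, so an obstruction remains one when zero coordinates are appended to its boxes. Lemmas 5, 7 and 8 thus provide obstructions for
$$\mathcal M_1^d\ (d\ge2),\qquad\mathcal M_2^d\ (d\ge3),\qquad\mathcal C_1^d\ (d\ge1),\qquad\mathcal C_2^d\ (d\ge2).$$
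These are all the remaining cases. Lemma 9 gives $e\ge1/2$ for these classes, and hence for their subclasses. The constant $1/2$ gives equality. $\Box$

*Remark*: As usual in approximation theorems, the output node is linear. With a threshold output node, (6) shows that two hidden layers classify any two monotonically separable subsets of a grid. Thus, for $d\ge3$, monotone regression needs more depth than monotone binary classification.

The failure in Theorem 11 is typical, and it persists under weaker notions of convergence.

**Corollary 12.** *Let $\mathcal F$ be one of the classes with $e(\mathcal F)=1/2$ in Theorem 11. In the space of continuous monotone functions on $[0,1]^d$ with the uniform metric, the limits in Lebesgue measure of members of $\mathcal F$ form a nowhere dense set. In particular, the same holds for $L^p$ limits, $1\le p\le\infty$.*

**Proof**: Let $f$ be such a limit, and pass to a subsequence converging almost everywhere. Every interior point lies, in the order $\preceq$, between two arbitrarily close points of convergence. Since the networks are monotone and $f$ is continuous, the subsequence converges at every interior point. So $f$ satisfies (1) for every homothetic copy of the obstruction in the open cube. The functions with this property form a closed set, and we show that its interior is empty.

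Given $f$ and $\varepsilon>0$, let $\mathbf z$ be the centre of the cube and put
$$\tilde f=\max\{f-\varepsilon,\ \min\{f+\varepsilon,\ f(\mathbf z)\}\}.$$
This function is continuous, monotone, within $\varepsilon$ of $f$, and constant near $\mathbf z$. Place a copy of the obstruction in that neighbourhood, and construct $f_1$ for it as in Lemma 9. Then $\tilde f+\varepsilon f_1$ is within $2\varepsilon$ of $f$. It violates (1), because $k\varepsilon>\rho\varepsilon$. $\Box$

Kolmogorov [14] proved that every continuous function on $[0,1]^d$ has the form $\sum_{j=1}^{2d+1}\Phi_j\big(\sum_{i=1}^d\varphi_{ij}(x_i)\big)$ with continuous univariate functions. When all these functions are non-decreasing, such a sum belongs to $\mathcal M_2^d$. Theorem 11 therefore gives the following.

**Corollary 13.** *For $d\ge3$ and $\varepsilon>0$, some continuous monotone $f:[0,1]^d\to[0,1]$ has uniform distance at least $1/2-\varepsilon$ from every finite sum $\sum_j\Phi_j\big(\sum_i\varphi_{ij}(x_i)\big)$ with non-decreasing $\Phi_j$ and $\varphi_{ij}$.*

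## 5. The Size of Monotone Threshold Networks

A data set $(\mathbf x_i,y_i)$ is *monotone* if $\mathbf x_i\preceq\mathbf x_j$ implies $y_i\le y_j$. As in [5], we consider layered monotone networks with activation $\theta$ and any number $L\ge1$ of hidden layers. Let $s(N,d)$ be the least number of hidden nodes that suffices to interpolate every monotone data set of at most $N$ points in $\mathbb R^d$. This quantity is non-decreasing in $N$ and in $d$.

### 5.1. Pairs That Need Separate Nodes

The output of such a network is a monotone function of its first hidden layer. So whenever $\mathbf p$ has a larger label than $\mathbf q$, some first-layer node must *split* the pair, by taking the value $1$ at $\mathbf p$ and $0$ at $\mathbf q$. We construct many pairs of which each node splits at most two.

**Lemma 14.** *Let $A$ and $B$ be disjoint non-empty finite sets, and let the rectangles $A_c\times B_c$, $c\in[m]$, cover $A\times B$. Let $E\subset A\times B$. Suppose that each pair of $E$ lies in exactly one rectangle, and that distinct pairs of $E$ in the same rectangle share no element. Then, for every integer $J\ge1$,*
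$$s\big(J(|A|+|B|),\,2m\big)\ge J|E|/2.$$

**Proof**: The arc $\Gamma=\{(t,1-t^2):0<t<1\}$ contains no two comparable points and no three collinear points. For each $c$, choose $\gamma_c:A_c\cup B_c\to\Gamma$ so that two different elements have the same image exactly when they form a pair of $E$. Choose $0<\delta<1/2$ so small that:

- all points $\gamma_c(v)+\delta\mathbf 1$ lie in $(0,1)^2$;
- no line passes within distance $9\delta$ of three distinct chosen points of $\Gamma$.

Divide the $2m$ coordinates into $m$ blocks of two. For $a\in A$ and $b\in B$, define points blockwise by
$$
\mathbf p_a^{(c)}=\begin{cases}\gamma_c(a)+\delta\mathbf 1,&a\in A_c,\\(-1,-1),&a\notin A_c,\end{cases}
\qquad
\mathbf q_b^{(c)}=\begin{cases}\gamma_c(b),&b\in B_c,\\(2,2),&b\notin B_c.\end{cases}
$$
Give each $\mathbf p_a$ the label $1$ and each $\mathbf q_b$ the label $0$. Every $(a,b)$ lies in some rectangle, and in the corresponding block $\mathbf p_a$ exceeds $\mathbf q_b$ in at least one coordinate. So the data set is monotone.

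Suppose that a node $\theta(\mathbf w^T\mathbf x-t)$ splits $(\mathbf p_a,\mathbf q_b)$, where $(a,b)\in E$ lies in rectangle $c$. Normalize $\mathbf w\succeq0$ so that its entries sum to $1$, and let $\eta$ be their sum outside block $c$. Since $(a,b)$ lies in no other rectangle, every entry of $\mathbf q_b-\mathbf p_a$ outside block $c$ is at least $1$. Therefore
$$0<t-\mathbf w^T\mathbf q_b\le\mathbf w^T(\mathbf p_a-\mathbf q_b)\le\delta-\eta .$$
Hence $\eta<\delta<1/2$, and the node determines $c$. The entries of $\mathbf q_b$ have absolute value at most $2$, so
$$\big|(\mathbf w^{(c)})^T\gamma_c(b)-t\big|\le3\delta .$$
Since $\|\mathbf w^{(c)}\|_2\ge1/(2\sqrt2)>1/3$, the point $\gamma_c(b)$ lies within $9\delta$ of a line determined by the node. By the choice of $\delta$, the node splits at most two pairs of $E$.

Finally, take $J$ copies of the data. Translate copy $j$ by $4j\cdot\mathbf 1$ and add $2j$ to its labels. Each point of a later copy exceeds each point of an earlier copy in all coordinates, so the union is monotone. A node that splits a pair in one copy is constant on each of the other copies. At least $J|E|/2$ nodes are therefore needed. $\Box$

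### 5.2. The Minimum Size for Interpolation

**Theorem 15.** *There is an absolute constant $C$ such that, for all $N,d\ge2$,*
$$
N\min\{N,d\}\,e^{-C\sqrt{\ln N}}\ \le\ s(N,d)\ \le\ N\min\{N,d\}+2N .
$$
*If $N\ge2^{d/2}$, then also $s(N,d)\ge Nd/40$.*

**Proof**: *Upper bound.* We use the construction of [5], omitting redundant tests. On the data, the condition $\mathbf x\succeq\mathbf x_j$ is a conjunction of at most $\min\{N,d\}$ coordinate thresholds, since one threshold suffices to reject each data point that fails it. These thresholds form the first layer, and the conjunctions form the second. For each label value $y$, a third-layer node takes the disjunction over all $j$ with $y_j\ge y$. It fires exactly on the data points with label at least $y$. A constant plus a non-negative combination of these nodes interpolates the data.

*The case $N\ge2^{d/2}$.* Let $m=2k+1$ be the largest odd integer with $2m\le d$, so that $d\le5(k+1)$. Let $A$ and $B$ be the families of $k$-subsets and $(k+1)$-subsets of $[m]$. Each has $K=\binom mk$ members, and $2K\le2^m\le N$. Put
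$$A_c=\{a:c\notin a\},\qquad B_c=\{b:c\in b\},\qquad E=\{(a,b):a\subset b\}.$$
A pair $(a,b)$ lies in rectangle $c$ exactly when $c\in b\setminus a$. The hypotheses of Lemma 14 follow, and $|E|=K(k+1)$. Taking $J=\lfloor N/(2K)\rfloor\ge N/(4K)$ gives
$$s(N,d)\ge N(k+1)/8\ge Nd/40.$$

*The general lower bound.* Put $n=\lfloor N/5\rfloor$ and $m=\min\{n,\lfloor d/(28\ln N)\rfloor\}$. If $m=0$, then $\min\{N,d\}=O(\ln N)$, and the bound $s(N,d)\ge N-1$ suffices. That bound holds because a node splits at most one consecutive pair in a chain of $N$ points with increasing labels.

Let $m\ge1$. By Behrend's theorem [12], there is a set $S\subset[n]$ with $|S|\ge ne^{-O(\sqrt{\ln n})}$ and no non-trivial three-term arithmetic progression. Let $A$ and $B$ be disjoint copies of $[2n]$ and $[3n]$. Following [11], put
$$A_c=\{c+u:u\in S\},\qquad B_c=\{c+2u:u\in S\}\qquad(c\in[m]),$$
$$E=\{(c+u,c+2u):c\in[m],\ u\in S\}.$$
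If $(c+u,c+2u)=(c'+v,c'+2v')$ with $u,v,v'\in S$, then $u+v=2v'$. This forces $u=v=v'$ and $c=c'$. Thus $|E|=m|S|$, each pair of $E$ lies in exactly one rectangle, and the pairs in one rectangle share no element. In particular, each $a\in A$ has at most $m$ partners in $E$.

It remains to cover the pairs outside $E$ by rectangles that avoid $E$. Form $B'$ by including each element of $B$ independently with probability $1/(m+1)$. Let $A'$ consist of the elements of $A$ with no partner in $B'$. The rectangle $A'\times B'$ avoids $E$, and contains any given pair outside $E$ with probability at least
$$\frac1{m+1}\Big(\frac m{m+1}\Big)^m\ge\frac1{6m}.$$
So $\lceil12m\ln N\rceil$ independent rectangles miss that pair with probability at most $N^{-2}$. Since $|A||B|<N^2$, some choice covers all such pairs.

There are now at most $14m\ln N\le d/2$ rectangles in total, and $|A|+|B|\le N$. Lemma 14 with $J=1$ gives $s(N,d)\ge m|S|/2$. As $m=\Omega(\min\{N,d\}/\ln N)$, this is the claimed bound. $\Box$

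## 6. Concluding Remarks

Sign constraints allow a network with two hidden layers to be examined one second-layer node at a time. Using this observation, we have shown that universal approximation of monotone functions of three or more variables requires exactly three hidden layers. With two, no choice of width, activations or skip connections improves on a constant predictor in the worst case, and for rectifier networks this is already true with two inputs. The interpolating threshold networks of Mikulincer and Reichman are therefore optimal in depth for $d\ge3$. They are also optimal in size up to a constant factor when $N\ge2^{d/2}$. For smaller $N$, our size bounds leave a gap of a factor $e^{O(\sqrt{\ln N})}$.
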